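\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Failure and Repair of the\\ Dominant Pole Spectrum Eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Dominant Pole Spectrum Eigensolver (DPSE) and its diagonal variant (DDPSE) compute $p$ poles of a transfer function $c^T(A-sI)^{-1}b$ of order $n$, and both converge quadratically near a solution. We study their global behavior. We first show that DPSE fails on standard large systems. Fix $p$ and a compact subset of the upper half-plane, and let $A$ be a normalized Gaussian symmetric matrix with $b=c$. With probability tending to one as $n\to\infty$, DPSE is drawn to one and the same two-cycle from every choice of shifts in that set, and finds no pole. The same happens for a long uniformly damped transmission line with shifts in a fixed segment of the imaginary axis. We also prove that DPSE is generally convergent exactly when $p\ge n-1$, and DDPSE exactly when $n\le 2$. Finally, we show that both methods are Euler schemes for one integrable flow. As a consequence, for every system with simple poles and almost every complex start, both converge to $p$ distinct poles under a sufficiently small relaxation parameter, which requires no additional solves per step.
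\end{abstract}

\section{Introduction}

Small oscillations of a power network about an operating point obey a linear model $\dot x=Ax+bu$, $y=c^Tx$. The state matrix $A$ is seldom formed, but systems with $A-sI$ are cheap to solve through the sparse Jacobian of the network. The modes of interest are poles of
\begin{equation}\label{tf}
h(s)=c^T(A-sI)^{-1}b=\sum_{k=1}^n\frac{R_k}{\lambda_k-s},
\end{equation}
above all the dominant ones, for which $|R_k|/|\re\lambda_k|$ is large. By a \emph{system of order $n$} we mean a function (\ref{tf}) with distinct $\lambda_k\in\C$ and nonzero $R_k\in\C$. Arithmetic is exact throughout.

The Dominant Pole Algorithm (DPA) of Martins, Lima and Pinto \cite{mlp} is Newton's method for $1/h$. Martins \cite{nm} extended it to DPSE, which moves $p$ shifts together. Bezerra proved that DPSE converges quadratically near any $p$ distinct poles \cite{lb}, and later introduced DDPSE and proved the same for it \cite{src}. His experiments in \cite{src} show both methods converging from 20 shifts placed along a ray in the upper half-plane, which the local theory does not explain. The related published results that we know are local as well. Rommes and Sleijpen \cite{rs} estimate the neighborhoods of convergence of DPA for symmetric matrices, and Mengi \cite{me} proves a quadratic rate for a subspace method. Here we ask whether DPSE and DDPSE can be trusted far from a solution and, if not, what must be changed.

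Some failure is to be expected. Newton's method has attracting cycles, and by McMullen's theorem \cite{mc} no rational iteration in one variable is generally convergent for polynomials of degree four or more. Open sets of failure are also known for the nonsymmetric Rayleigh quotient iteration \cite{bs} and for the root finders of Weierstrass \cite{rss} and Ehrlich--Aberth \cite{gss}. Such examples can be extremely rare: the one in \cite{gss} is estimated there to fill about $10^{-127}$ of a unit cube of polynomials and starts.

The failure of DPSE is of a different kind. Suppose that $h$ is close to the Stieltjes transform of the semicircle law, or of that law divided by a positive quadratic polynomial. We prove that, for any fixed $p$, a single two-cycle attracts \emph{all} starts in a prescribed compact subset of the upper half-plane (Proposition~\ref{main}). After an affine change of variable, this covers long uniform transmission lines, regular networks of large girth, and almost all large Gaussian symmetric or uniformly damped skew-symmetric matrices, provided that $b$ and $c$ are not nearly orthogonal (Proposition~\ref{tests}).

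There is a remedy that works for every system. Both methods are built on a matrix of the form $\diag(S)+de^T$, and we multiply its rank-one term by a scalar $\tau$. For almost every complex start and all sufficiently small $\tau>0$, both methods then converge to $p$ distinct poles (Proposition~\ref{relax}). No symmetry, normality or stability is assumed. The admissible $\tau$ depends on the system and on the start, but a halving rule finds it (Proposition~\ref{auto}). The proof uses the idea of the continuous Newton method \cite{br,sm}; what is new is that DPSE and DDPSE discretize such a flow.

In \S 2 we write DPSE as a map on polynomials, prove the cycling theorem, and find the pairs $(n,p)$ for which DPSE is generally convergent. In \S 3 we find those pairs for DDPSE. Relaxation is treated in \S 4. The last section applies the cycling theorem to specific systems.

\section{DPSE}

Let $1\le p\le n$ and $S=(s_1\,\dots\,s_p)^T$. Let $X$ and $Y$ have columns $(A-s_iI)^{-1}b$ and $(A^T-s_iI)^{-1}c$. The matrix $L=Y^TX$ has entries
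$$L_{ii}=h'(s_i),\qquad L_{ij}=\frac{h(s_i)-h(s_j)}{s_i-s_j}\quad(i\ne j).$$
We call $S$ \emph{regular} if its entries are distinct, none is a pole, and $L$ is invertible. DPSE replaces the shifts by the eigenvalues of $F=L^{-1}Y^TAX$, and DDPSE replaces them by its diagonal entries. (The scaling of the columns used in \cite{src} changes $F$ by a diagonal similarity, which affects neither.) With $e=(1\,\dots\,1)^T$ we have $AX=X\diag(S)+be^T$, and so
\begin{equation}\label{F}
F=\diag(S)+de^T,\qquad Ld=\big(h(s_1)\,\dots\,h(s_p)\big)^T.
\end{equation}
Thus both methods depend only on $h$. They are unchanged when $h$ is multiplied by a constant, and they commute with affine changes of $s$.

We encode the shifts by $\omega(z)=\prod_i(z-s_i)$ and put $\omega_i=\omega/(z-s_i)$. Let $\cP$ be the space of polynomials of degree less than $p$, and define the bilinear form
$$\langle f,g\rangle_\omega=\sum_{k=1}^n\frac{R_k\,f(\lambda_k)\,g(\lambda_k)}{\omega(\lambda_k)^2}.$$
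For a set $I$ of $p$ indices, let $\Delta_I$ be the Vandermonde determinant of $(\lambda_k)_{k\in I}$ and let
$$\pi_I(z)=\prod_{k\in I}(z-\lambda_k),\qquad W_I(\omega)=\Delta_I^2\prod_{k\in I}R_k\prod_{k\notin I}\omega(\lambda_k)^2.$$

\begin{lem}\label{poly}
If $S$ is regular, the characteristic polynomial $T(\omega)$ of $F$ is the only monic polynomial of degree $p$ orthogonal to $\cP$ for $\langle\cdot,\cdot\rangle_\omega$, and
\begin{equation}\label{heine}
T(\omega)=\omega-\sum_{i=1}^pd_i\omega_i=\frac{\sum_IW_I(\omega)\,\pi_I}{\sum_IW_I(\omega)}.
\end{equation}
\end{lem}

\begin{proof}
The first equality follows from (\ref{F}). The $\omega_i$ form a basis of $\cP$, with $\langle\omega_i,\omega_j\rangle_\omega=L_{ij}$ and $\langle\omega_i,\omega\rangle_\omega=h(s_i)$. So the linear system for $d$ is the orthogonality condition. Moreover, $Y^TAX$ is the matrix of $\langle f,zg\rangle_\omega$ in this basis. Hence $\det(xI-F)$ is the quotient of the determinants of the forms $\langle f,(x-z)g\rangle_\omega$ and $\langle f,g\rangle_\omega$ in any basis of $\cP$. The Cauchy--Binet formula in the monomial basis gives the second equality, which is Heine's formula \cite[\S2.2]{sz}.
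\end{proof}

From now on DPSE means the iteration of the last expression in (\ref{heine}), wherever its denominator is not zero. This extends the method by continuity to coincident shifts and to shifts at poles. At $\omega=\pi_I$ the weight $W_I$ is nonzero and the others vanish to second order, which recovers the result of \cite{lb}:
\begin{equation}\label{loc}
T(\omega)=\pi_I+O(\|\omega-\pi_I\|^2).
\end{equation}

We now replace the poles by a continuum. Fix a real polynomial $\varrho$ of degree at most two that is positive on $[-2,2]$, and put
$$d\mu(x)=\frac{\sqrt{4-x^2}}{\varrho(x)}\,dx,\qquad m(s)=\int_{-2}^2\frac{d\mu(x)}{x-s}.$$
The next lemma is the Bernstein--Szeg\H{o} construction \cite[\S2.6]{sz}. We prove it because our weight is complex.

\begin{lem}\label{bsz}
If no $s_j$ lies in $[-2,2]$, the form $\int fg\,\omega^{-2}d\mu$ is nondegenerate on $\cP$. Let $T_\mu(\omega)=\prod_j(z-s_j^+)$ be the monic polynomial of degree $p$ orthogonal to $\cP$, and let $u_j=\sqrt{(s_j-2)/(s_j+2)}$ with $\re u_j>0$. There are $\gamma_0,\gamma_1>0$, depending only on $\varrho$, such that
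$$\Pi(u)=(u^2+\gamma_1u+\gamma_0)\prod_{j=1}^p(u+u_j)^2$$
satisfies
\begin{equation}\label{odd}
\Pi(u)-\Pi(-u)=2\gamma u\prod_{j=1}^p(u^2-w_j),\qquad\gamma=\gamma_1+2\sum_{j=1}^pu_j,
\end{equation}
with $w_j=(s_j^+-2)/(s_j^++2)$.
\end{lem}

\begin{proof}
Put $x=\zeta+1/\zeta$, and write $\varphi^*(\zeta)=\varphi(1/\zeta)$ and $\hat f(\zeta)=(\zeta-1/\zeta)f(x)$. Each zero of $\varrho\omega^2$ has the form $a+1/a$ with $|a|<1$. Adding values $a=0$ if $\deg\varrho<2$, we obtain $a_1,\dots,a_{2p+2}$ such that $\varrho\omega^2$ is a nonzero multiple of $EE^*$, where $E(\zeta)=\prod_j(1-a_j\zeta)$. So the form is a nonzero multiple of the mean of $\hat f\hat g/(EE^*)$ over $|\zeta|=1$.

Since $\hat f^*=-\hat f$, we can write $\hat f/(EE^*)=\psi-\psi^*$, where the Fourier series of $\psi$ has only positive frequencies. As $g$ runs over $\cP$, $\hat g$ runs over the span of $\zeta^l-\zeta^{-l}$, $1\le l\le p$. Therefore $f$ is orthogonal to $\cP$ if and only if $\psi=O(\zeta^{p+1})$.

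Suppose that this holds for some $f\in\cP$, and consider the identity
$$\hat f/E^*=E\psi-E\psi^*.$$
Its three terms have frequencies $\le p$, $\ge p+1$ and $\le p+1$, respectively. At frequency $p+1$ we get $\psi_{p+1}(1-\prod_ja_j)=0$, so $\psi_{p+1}=0$. Then $E\psi^*$ has frequencies $\le p$, which forces $E\psi=0$ and $f=0$. The form is therefore nondegenerate.

Define $q$ by $\hat q=\zeta^{p+1}E^*-\zeta^{-p-1}E$. It has degree $p$, with leading coefficient $1-\prod_ja_j$, and the corresponding $\psi$ is $\zeta^{p+1}/E$. So $q$ is a multiple of $T_\mu(\omega)$. Now put $u=(1-\zeta)/(1+\zeta)$, so that $u^2=(x-2)/(x+2)$, and $v_j=(1-a_j)/(1+a_j)$. Then
$$1-a_j\zeta=\frac{2(v_j+u)}{(1+v_j)(1+u)},\qquad\zeta-a_j=\frac{2(v_j-u)}{(1+v_j)(1+u)}.$$
With $\Pi(u)=\prod_j(u+v_j)$, it follows that
$$q(x)=\text{const}\cdot\frac{\Pi(u)-\Pi(-u)}{u(1-u^2)^p}.$$
The $v_j$ consist of the $u_j$, each twice, and of two numbers coming from $\varrho$. These two have positive real parts and are real or conjugate, so their sum $\gamma_1$ and product $\gamma_0$ are positive. Since $\re\gamma>0$, comparing zeros gives (\ref{odd}).
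\end{proof}

The map $T_\mu$ is holomorphic and commutes with conjugation $\omega\mapsto\bar\omega$ of the coefficients. Let $\cD$ be the set of monic polynomials of degree $p$ whose zeros all lie in the open upper half-plane, and let $\cD^-$ be its conjugate.

\begin{lem}\label{cycle}
$T_\mu$ maps $\cD$ into $\cD^-$, and $\cD^-$ into $\cD$. There is $\omega_*\in\cD$ such that $T_\mu(\omega_*)=\bar\omega_*$, the derivative of $T_\mu^2$ at $\omega_*$ has spectral radius less than one, and $T_\mu^{2r}\to\omega_*$ uniformly on compact subsets of $\cD$.
\end{lem}

\begin{proof}
\emph{The shifts change sides.} Let $\cQ=\{u\ne0:0\le\arg u\le\pi/2\}$. The upper half-plane of $s_j$ corresponds to the interior of $\cQ$ for $u_j$. However, (\ref{odd}) defines $w_1,\dots,w_p$ for every unordered tuple $U=\{u_1,\dots,u_p\}$ in $\cQ$, because $\re\gamma\ge\gamma_1$. No $w_j$ is zero, because $\re(\Pi'(0)/\Pi(0))\ge\gamma_1/\gamma_0$.

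Suppose that $u\in\cQ$ and $\Pi(u)=\Pi(-u)$. We have $\Pi(u)\ne0$ and
\begin{align*}
|u+u_j|^2-|u-u_j|^2&=4\re(u\bar u_j)\ge0,\\
|u^2+\gamma_1u+\gamma_0|^2-|u^2-\gamma_1u+\gamma_0|^2&=4\gamma_1(|u|^2+\gamma_0)\re u\ge0.
\end{align*}
All these differences must then vanish, so $u$ is imaginary and every $u_j$ is real. Consequently, if some $u_j$ is not real, all $w_j$ lie in the open lower half-plane. This proves the first assertion. If all $u_j$ are real, the same argument and the symmetry of $\{w_j\}$ under conjugation show that all $w_j$ are negative.

Thus $\Theta(U)=\{\sqrt{\bar w_1},\dots,\sqrt{\bar w_p}\}$, with roots taken in $\cQ$, is a continuous self-map of the tuples in $\cQ$, and $\Theta^2$ sends every such tuple into the interior of $\cQ$.

\emph{The shifts avoid $\pm2$.} Let $M(U)=\prod_j\max(1,|u_j|)$. Jensen's formula on the unit circle, applied to (\ref{odd}), gives
$$2|\gamma|\,M(\Theta U)^2\le2\max_{|u|=1}|\Pi(u)|\le2(1+\gamma_1+\gamma_0)\,4^pM(U)^2.$$
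The terms of $\gamma$ lie in one quadrant, so $|\gamma|$ is at least the modulus of each. Hence $|\gamma|\ge\min(1,\gamma_1)M(U)^{1/p}$, and
$$M(\Theta U)\le\text{const}\cdot M(U)^{1-1/(2p)}.$$
The same reasoning applies to $u^{2p+2}\Pi(1/u)/\Pi(0)$. There $u_j,w_j,\gamma_1,\gamma_0$ are replaced by $1/u_j,1/w_j,\gamma_1/\gamma_0,1/\gamma_0$, and the fourth quadrant takes the place of the first. Multiplying the two estimates, we find that $N(U)=\prod_j\max(|u_j|,|u_j|^{-1})$ satisfies
$$N(\Theta U)\le C\,N(U)^{1-1/(2p)}$$
for a constant $C\ge1$. Every orbit therefore enters and remains in the compact set $B=\{N\le(2C)^{2p}\}$. From two steps later on, it remains in $\Theta^2(B)$, a compact set of tuples in the interior of $\cQ$.

\emph{There is a single attractor.} On $\cD$ we have $\Theta(\omega)=\overline{T_\mu(\omega)}$ and $\Theta^2=T_\mu^2$. We have just shown that all orbits eventually remain in one compact set $\cK\subset\cD$. A Cayley transform of the zeros maps $\cD$ biholomorphically onto a bounded domain. By Montel's theorem, a subsequence $\Theta^{2r_j}$ converges locally uniformly to a holomorphic map $\phi:\cD\to\cK$.

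By the Earle--Hamilton theorem \cite{eh}, a holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, which attracts every orbit. Let $\omega_*$ be this point for $\phi$. The convergence $\phi^l\to\omega_*$ is locally uniform, so $\phi'(\omega_*)$ has spectral radius less than one. Since $\Theta$ commutes with $\phi$, uniqueness gives $\Theta(\omega_*)=\omega_*$. Then $\phi'(\omega_*)$ is a limit of powers of $(\Theta^2)'(\omega_*)$, so this matrix also has spectral radius less than one.

The basin of $\omega_*$ under $\Theta^2$ is thus open. If it contains $\phi(\omega)$, it contains some $\Theta^{2r_j}(\omega)$, and hence $\omega$. For every $\omega$ it contains $\phi^l(\omega)$ when $l$ is large, so it is all of $\cD$. In such a basin, convergence is uniform on compact sets.
\end{proof}

We return to systems of finite order. In the next statement $h$ need not be real or symmetric, and the constants do not depend on its order.

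\begin{prop}[DPSE cycles from all starts on one side of the spectrum]\label{main}
Fix $\varrho$, $p\ge1$, $\ell>2$ and a compact subset $Z$ of the open upper or lower half-plane. There are $\delta,\varepsilon>0$ with the following property. Let $\Gamma$ be the boundary of the rectangle $|\re z|\le\ell$, $|\im z|\le\delta$, and let $h$ be a system whose poles lie inside $\Gamma$ and which satisfies
\begin{equation}\label{near}
\oint_\Gamma|h(z)-m(z)|\,|dz|<\varepsilon.
\end{equation}
Then DPSE has an attracting cycle of period two, to which it converges from every $S\in Z^p$. All shifts of all iterates satisfy $|\im s|\ge2\delta$, so they stay at distance at least $\delta$ from the poles.
\end{prop}

\begin{proof}
By Lemma~\ref{cycle}, there are a norm and a closed ball $V\subset\cD$ centered at $\omega_*$ on which $\|(T_\mu^2)'\|\le\theta<1$. Let $\mathcal Z$ be the compact set of polynomials $\omega$ with zeros in $Z$. By the same lemma, $T_\mu^r(\mathcal Z)$ lies in the interior of $V$ for some $r\ge2$. Let $\mathcal C\subset\cD\cup\cD^-$ be a compact neighborhood of $\bigcup_{j=0}^rT_\mu^j(\mathcal Z\cup V)$. Choose $\delta$ so that all zeros of all members of $\mathcal C$ satisfy $|\im z|\ge2\delta$.

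For $\omega\in\mathcal C$, the residue theorem gives
$$\langle f,g\rangle_\omega-\int\frac{fg}{\omega^2}\,d\mu=\frac1{2\pi i}\oint_\Gamma(m-h)\frac{fg}{\omega^2}\,dz.$$
So the moments of the two forms differ by $O(\varepsilon)$, uniformly on $\mathcal C$. The Gram matrix for $\mu$ has a bounded inverse on $\mathcal C$, by Lemma~\ref{bsz}. Hence, for small $\varepsilon$, $T$ is defined on $\mathcal C$ and $T-T_\mu=O(\varepsilon)$ there. Cauchy's estimates give the same for the derivatives on compact subsets of the interior.

For small $\varepsilon$, therefore, the first $r$ iterates of $\mathcal Z\cup V$ under $T$ lie in $\mathcal C$, we have $T^r(\mathcal Z)\subset V$ and $T(V)\subset\cD^-$, and $T^2$ is a contraction of $V$ into itself. The fixed point of this contraction generates the cycle.
\end{proof}

\begin{rem}
The map $\Theta$ interpolates $m$ at the shifts and reflects the poles of the interpolant. It is therefore the iterative rational Krylov algorithm \cite{gab} for $m$, with the real axis in place of the imaginary one. The equation $T_\mu(\omega_*)=\bar\omega_*$ is the first-order condition for $\mathcal H_2$-optimal approximation of $m$. In the limit, then, DPSE solves a model reduction equation in place of the eigenvalue problem.
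\end{rem}

We next determine the orders at which failure can occur.

\begin{defn}
Following \cite{mc}, we call a method \emph{generally convergent for $(n,p)$} if, for an open dense set of systems of order $n$, it converges to $p$ distinct poles from an open dense set of starts in $\C^p$.
\end{defn}

An attracting cycle of period greater than one, for a single system of order $n$, rules out general convergence for all $(n',p)$ with $n'\ge n$. Indeed, add $n'-n$ poles with zero residues, away from the shifts of the cycle. This leaves (\ref{heine}) unchanged near the cycle, and (\ref{heine}) is analytic in all poles and residues there. So the cycle persists on an open set of systems of order $n'$.

\begin{prop}[General convergence of DPSE]\label{gdpse}
DPSE is generally convergent for $(n,p)$ if and only if $p\ge n-1$.
\end{prop}

\begin{proof}
Let $Q=\prod_{k=1}^n(z-\lambda_k)$. If $p=n$, then $T(\omega)=Q$. If $p=n-1$, use the coordinates $x_k=\omega(\lambda_k)/(R_kQ'(\lambda_k))$. When $I$ omits $k$, the weight $W_I$ is a constant independent of $k$ times $R_kx_k^2$. Thus (\ref{heine}) becomes
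$$x_k\mapsto x_k^2\Big/\sum_jR_jx_j^2.$$
For almost every start, no denominator ever vanishes and a single $|x_k|$ is largest. The iterates then converge to $Q/(z-\lambda_k)$. The set of convergent starts is open by (\ref{loc}).

For the converse it suffices to take $n=p+2$. Let $h_0(s)=1/(s^3-2s+2)$. With one shift, DPSE for $h_0$ is Newton's method for this cubic, which has the classical cycle $0\leftrightarrow1$ with multiplier zero. Add $p-1$ new poles $\nu_j\ne0,1$ with any nonzero residues. On the line of polynomials $\omega=(z-s)\prod_j(z-\nu_j)$, only the three weights whose sets contain all the $\nu_j$ survive. They are a common nonzero multiple of the weights of $h_0$ at $s$. So the line is invariant and carries the same cycle.

Since $T(\omega)(\nu_j)$ is divisible by $\omega(\nu_j)^2$, the derivative of $T$ at each point of the cycle has its range along the line. All multipliers of the cycle are therefore zero.
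\end{proof}

\section{DDPSE}

Evaluating (\ref{heine}) at $s_i$, we can write the DDPSE step as
\begin{equation}\label{weier}
s_i\mapsto s_i+d_i=s_i-\frac{q(s_i)}{\prod_{j\ne i}(s_i-s_j)},\qquad q=T(\omega).
\end{equation}
So DPSE computes the zeros of $q$, whereas DDPSE takes one step of the Weierstrass (Durand--Kerner) method toward them. Formula (\ref{weier}) also defines the step when some shifts are poles. Together with (\ref{loc}), it gives the local result of \cite{src}: if $\Lambda$ is a vector of $p$ distinct poles, then
\begin{equation}\label{loc2}
S+d=\Lambda+O(\|S-\Lambda\|^2).
\end{equation}

\begin{prop}[General convergence of DDPSE]\label{gddpse}
DDPSE is generally convergent for $(n,p)$ if and only if $n\le2$.
\end{prop}

\begin{proof}
For $p=1$ the two methods coincide, and Proposition~\ref{gdpse} applies. For $p=n$ we have $q=Q$, so DDPSE is the Weierstrass method for $Q$. If $n=2$, this reduces after one step to Newton's method for a quadratic, and is generally convergent \cite[Lemma 3.6]{rss}. In every degree at least three, it has an attracting cycle of period four for an open set of polynomials \cite[Theorem A]{rss}. By persistence of cycles, this settles all $n\ge p\ge3$.

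It remains to find an attracting cycle for $(n,p)=(3,2)$. Take the odd function
$$h(s)=\frac{11s^2+1}{s(s^2+5)},\qquad h(1)=2,\quad h'(1)=1,\quad h''(1)=-1.$$
At $S=(1,-1)^T$ we have $L=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and $d=(-2,2)^T$. So DDPSE exchanges the two shifts. Since $h'(\pm1)=1$, differentiating (\ref{F}) in a direction $v$ gives $L\dot d=v-\dot Ld$.

For $v=(1,-1)^T$ we have $\dot L=-ee^T$ and $\dot d=-v$. For $v=(1,1)^T$ we have $\dot L=\diag(-1,1)$ and $\dot d=-v/3$. These two vectors are thus eigenvectors of the derivative of the step, with eigenvalues $0$ and $2/3$. By symmetry the same holds at $(-1,1)^T$. The cycle has multipliers $0$ and $4/9$.
\end{proof}

\begin{rem}
Bezerra \cite{src} found DPSE more stable than DDPSE in his tests. Propositions~\ref{gdpse} and~\ref{gddpse} separate the two methods whenever $n\ge3$ and $p\ge n-1$. The proof also shows that DDPSE can fail, from an open set of starts, to converge to $p\ge3$ dominant poles however small the remaining residues are.
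\end{rem}

\section{Relaxed DPSE and DDPSE}

\begin{defn}[Relaxation]
For $0<\tau\le1$, let $F_\tau=\diag(S)+\tau de^T$. Relaxed DPSE replaces the shifts by the eigenvalues of $F_\tau$, and relaxed DDPSE replaces them by its diagonal entries.
\end{defn}

The two steps are $\omega\mapsto\omega+\tau(T(\omega)-\omega)$ and $S\mapsto S+\tau d$. By (\ref{heine}), they are Euler's method for the same differential equation $\dot\omega=T(\omega)-\omega$, written in the coefficients of $\omega$ and in its zeros, respectively.

This equation can be integrated. For $\omega$ with no zero at a pole, put
$$G(\omega)=\sum_{k=1}^n\frac{R_k}{\omega(\lambda_k)}\,\xi_k,\qquad\xi_k=(1\ \lambda_k\ \dots\ \lambda_k^{p-1})^T.$$
The components of $G(\omega)$ are $\langle\omega,z^j\rangle_\omega$, $0\le j<p$, and those of its derivative in a direction $f\in\cP$ are $-\langle f,z^j\rangle_\omega$. So, at a regular point, $G'$ is invertible and Lemma~\ref{poly} gives
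\begin{equation}\label{flow}
G'(\omega)\big(T(\omega)-\omega\big)=G(\omega).
\end{equation}
Hence $G(\omega(t))=e^tG(\omega(0))$ along solutions. The map $G$ is the gradient of $\sum_kR_k\log\omega(\lambda_k)$. In this respect (\ref{flow}) is a complex counterpart of the linearization of affine scaling trajectories by Bayer and Lagarias \cite{bl}.

Growth of $G$ alone would only bring one shift to a pole. The next lemma shows that growth in a generic direction brings all of them to distinct poles. Let $\cH\subset\C^p$ be the union of the subspaces spanned by $p-1$ of the vectors $\xi_k$.

\begin{lem}\label{proper}
There is a constant $C_0$ such that, whenever $G(\omega)\notin\cH$,
$$\min_I\|\omega-\pi_I\|\le\frac{C_0}{\dist(G(\omega),\cH)}.$$
The preimage under $G$ of a compact subset of $\C^p\setminus\cH$ is compact.
\end{lem}

\begin{proof}
Number the poles so that $|\omega(\lambda_k)|$ is nondecreasing. The first $p-1$ terms of $G(\omega)$ add up to a point of $\cH$, so
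$$\dist(G(\omega),\cH)\le\frac{\sum_k|R_k|\,\|\xi_k\|}{|\omega(\lambda_p)|}.$$
For $I=\{1,\dots,p\}$, the polynomial $\omega-\pi_I\in\cP$ interpolates $\omega$ at $\lambda_1,\dots,\lambda_p$. Its norm is therefore at most a constant times $|\omega(\lambda_p)|$. This proves the inequality, and shows that the preimage is bounded.

If $\omega$ tends to a monic polynomial that vanishes at some pole, then between one and $p$ terms of $G$ blow up. Their vectors $\xi_k$ are independent, so $\|G(\omega)\|\to\infty$. Hence the preimage is also closed.
\end{proof}

By (\ref{loc}) and (\ref{loc2}), each set of $p$ distinct poles is the center of a ball in which a relaxed step multiplies the error by at most $1-\tau/2$, for every $\tau\in(0,1]$. The error is measured in $\omega$ for DPSE and in $S$ for DDPSE. We call these the \emph{local balls}. We take them so small that, in them, the shifts are uniformly separated and $|1/h(s_i)|$ is at most a constant times the error. By Lemma~\ref{proper}, there is $\kappa\ge1$ such that every iterate with $\dist(G(\omega),\cH)\ge\kappa$ lies in a local ball.

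\begin{prop}[The relaxed methods converge on every system]\label{relax}
Fix a system of order $n$, a number $1\le p\le n$, and either method. For almost every $S\in\C^p$ there is $\tau_0(S)>0$ such that, if $0<\tau\le\tau_0(S)$, the relaxed method started at $S$ converges to $p$ distinct poles. If $\tau$ is replaced by $1$ after $\lceil\tau^{-1}\log(1/\tau)\rceil$ steps, the convergence is at least quadratic.

Moreover, for every ball $B\subset\C^p$ there are $C,\alpha>0$, depending on the system, on $p$ and on $B$, such that $\{S\in B:\tau_0(S)<\tau\}$ has measure at most $C\tau^\alpha$.
\end{prop}

\begin{proof}
Among the polynomials with no zero at a pole, those that are not regular form an algebraic set of dimension less than $p$, because $\sum_IW_I\not\equiv0$. Its image under $G$, together with $\cH$, lies in a hypersurface $\Sigma=\{\Psi=0\}$, where $\Psi$ is a nonzero polynomial on $\C^p$. By Lemma~\ref{proper}, for $0<\eta\le1/2$ the set
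$$\cK_\eta=\{S:\ \|G(\omega)\|\le1/\eta,\ \dist(G(\omega),\Sigma)\ge\eta\}$$
is compact, and all its members are regular.

Let $\omega^+$ be the result of one relaxed step. It is a rational function of $(S,\tau)$, and $\omega^+=\omega+\tau(T(\omega)-\omega)+O(\tau^2)$. By (\ref{flow}) and compactness, there is $C_\eta\ge1$ such that $G(\omega^+)$ is defined and
\begin{equation}\label{err}
\|G(\omega^+)-(1+\tau)G(\omega)\|\le C_\eta\tau^2\qquad\text{for }S\in\cK_\eta,\ 0<\tau\le1/C_\eta.
\end{equation}
The infimum of the admissible constants is a monotone semialgebraic function of $\eta$, by the Tarski--Seidenberg theorem. Semialgebraic functions of one variable grow at most polynomially \cite[Chapter 2]{bcr}. So we may take $C_\eta=\eta^{-a}$ for some $a\ge1$.

For a regular start $S$ put $y=G(\omega)$ and
$$\rho=\rho(S)=\min\Big\{\frac12,\ \frac1{\|y\|},\ \inf_{t\ge1}\frac{\dist(ty,\Sigma)}{t}\Big\}.$$
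This number is positive if the ray $\{ty:t\ge1\}$ misses $\Sigma$ and the leading homogeneous part of $\Psi$ does not vanish at $y$. The other $y$ form a semialgebraic set of real dimension at most $2p-1$. Since $S\mapsto y$ is locally biholomorphic at regular points, $\rho>0$ almost everywhere. Set
$$\eta=\frac{\rho^2}{8\kappa},\qquad\tau_0(S)=\eta^{a+1},$$
and let $\tau\le\tau_0(S)$.

Denote the iterates by $\omega^{(r)}$, and put $t_r=(1+\tau)^r$ and $y_r=G(\omega^{(r)})/t_r$. Let $r_1$ be the first index with $t_{r_1}\ge2\kappa/\rho$, so that $t_{r_1}\le4\kappa/\rho$. We claim that $\|y_r-y\|\le\rho/2$ for all $r\le r_1$. At any index $r\le r_1$ for which this holds,
\begin{equation}\label{tube}
\dist(G(\omega^{(r)}),\Sigma)\ge\frac{t_r\rho}{2}\ge\eta,\qquad\|G(\omega^{(r)})\|\le\frac{4\kappa}{\rho}\cdot\frac2\rho=\frac1\eta.
\end{equation}
So that iterate belongs to $\cK_\eta$, and (\ref{err}) applies to it. If the claim holds up to $r$, then
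$$\|y_{r+1}-y\|\le\sum_{j=0}^r\frac{\eta^{-a}\tau^2}{t_{j+1}}\le\eta^{-a}\tau\le\eta\le\frac\rho2.$$
The claim follows by induction.

As $\cH\subset\Sigma$, (\ref{tube}) gives $\dist(G(\omega^{(r_1)}),\cH)\ge\kappa$. This iterate lies in a local ball, and the method converges. Since $2\kappa/\rho\le1/\eta\le\tau^{-1/2}$ and $\log(1+\tau)\ge\tau/2$, we have $r_1\le\lceil\tau^{-1}\log(1/\tau)\rceil$. Full steps from then on converge quadratically, by (\ref{loc}) and (\ref{loc2}).

Finally, $\rho$ is semialgebraic. So, where it is positive, it satisfies an equation $\sum_jP_j(S)\rho^j=0$, in which the $P_j$ are real polynomials on $\R^{2p}$. After dividing by a power of $\rho$, we may assume $P_0\not\equiv0$. Thus $|P_0|\le\text{const}\cdot\rho$ almost everywhere on $B$. For a nonzero polynomial, the set $\{S\in B:|P_0(S)|\le t\}$ has measure $O(t^\beta)$ for some $\beta>0$ \cite{cw}. The last assertion now follows from the definition of $\tau_0$.
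\end{proof}

The number $\tau_0(S)$ need not be known in advance.

\begin{defn}[Halving rule]
For $j=0,1,2,\dots$, start from $S$, take $\lceil\tau^{-1}\log(1/\tau)\rceil$ steps with $\tau=2^{-j}$, and continue with full steps. Abandon run $j$, and begin run $j+1$, if a step is undefined, or if after the $r$-th full step two shifts are closer than $2^{-j}$ or some $|h(s_i)|$ is less than $2^{r-j}$.
\end{defn}

\begin{prop}[The halving rule converges almost everywhere]\label{auto}
For every system, every $1\le p\le n$ and almost every $S\in\C^p$, either method with the halving rule abandons only finitely many runs, and then converges at least quadratically to $p$ distinct poles.
\end{prop}

\begin{proof}
In a run that is never abandoned, the shifts stay separated and all $|h(s_i)|$ tend to infinity. Such a run enters a local ball and converges quadratically. If $2^{-j}\le\tau_0(S)$, the full steps of run $j$ begin in a local ball. There the shifts are uniformly separated and $|1/h(s_i)|\le C2^{-r}$, with $C$ independent of $j$. So run $j$ is not abandoned when $j$ is large.
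\end{proof}

\section{Test systems}

Fix a damping $\sigma>0$ and a degree $\nu\ge3$. Let $\Xi$ be an $n\times n$ matrix of independent real standard normal variables. We consider four families.
\begin{enumerate}
\item[(a)] $A=(\Xi+\Xi^T)/\sqrt{2n}$, with nonrandom real unit vectors $b,c$ such that $\sqrt n\,|c^Tb|\to\infty$; for instance, $b=c$.
\item[(b)] $A$ is the adjacency matrix of a $\nu$-regular graph on $n$ vertices whose girth tends to infinity with $n$, and $b=c=e_1$.
\item[(c)] $A=(\Xi-\Xi^T)/\sqrt{2n}-\sigma I$, with $b,c$ as in (a).
\item[(d)] $A=K-\sigma I$ and $b=c=e_1$, where $K_{j+1,j}=1$, $K_{j,j+1}=-1$, and the other entries of $K$ vanish.
\end{enumerate}
System (d) is a transmission line: a ladder of unit inductors and capacitors with equal losses, driven at one end. In each family the spectrum lies on a straight line, which is the real axis in (a) and (b), and $\re s=-\sigma$ in (c) and (d).

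\begin{prop}[DPSE finds no pole of the test systems]\label{tests}
Fix $p\ge1$ and a compact subset $Z$ of either open half-plane bounded by that line. There is $\delta>0$ such that the following holds for all large $n$ in {\rm(b)} and {\rm(d)}, and with probability tending to one in {\rm(a)} and {\rm(c)}. From every $S\in Z^p$, DPSE converges to the same cycle of period two, and no shift ever comes within $\delta$ of the spectrum.
\end{prop}

\begin{proof}
An affine change of variable reduces each case to $h(z)=c^T(H-zI)^{-1}b$ with $H$ Hermitian, up to a constant factor. Take $H=A$ in (a), $H=A/\sqrt{\nu-1}$ in (b), and $H=i(A+\sigma I)$, $z=i(s+\sigma)$ in (c) and (d). We verify the hypotheses of Proposition~\ref{main} with $\ell=\nu+1\ge4$. In (b) and (d) we have $\|H\|\le\ell-1$.

In (d), $H$ is similar to the adjacency matrix of a path through a diagonal unitary matrix. For $j<2n$, the moment $e_1^TH^je_1$ counts closed walks on the half-line, and so equals the $j$-th moment of the semicircle law, for which $\varrho=2\pi$. In (b), the moments of order less than the girth are those of the regular tree. They belong to the Kesten--McKay law \cite{mk}, for which $\varrho$ is a positive multiple of $\nu^2-(\nu-1)x^2$. This polynomial is positive on $[-2,2]$. In both cases the spectral measures have uniformly bounded supports and converge in moments. So $h\to m$ uniformly on $\Gamma$.

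In (a) and (c), $H$ is a Wigner matrix. Hence $\|H\|\le3$ with probability tending to one, and $n^{-1}\tr(H-zI)^{-1}\to m(z)$ in probability, uniformly on $\Gamma$, with $\varrho=2\pi$ \cite[Chapter 2]{agz}. The law of $H$, and the event $\|H\|\le3$, are invariant under real orthogonal similarities. For a fixed matrix $M$ and a Haar orthogonal matrix $O$, the standard variance estimate gives
$$\mathbb E\,\big|c^TO^TMOb-(c^Tb)\,n^{-1}\tr M\big|\le C\|M\|/\sqrt n.$$
Apply it to $M=(H-zI)^{-1}$, whose norm is bounded on $\Gamma$ when $\|H\|\le3$, and integrate over $\Gamma$. Since $\sqrt n\,|c^Tb|\to\infty$, the system $h/(c^Tb)$ satisfies (\ref{near}) with probability tending to one.
\end{proof}

In (c) and (d), the set $Z$ can be any bounded closed segment of the imaginary axis. The 20 shifts $k(-1/20+i/2)$ used in \cite{src} are covered in (a) and (b), and also in (c) and (d) when $\sigma<1/20$.

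\begin{rem}
The failure persists in the presence of dominant poles. The residues of (d) are $\frac2{n+1}\sin^2\frac{k\pi}{n+1}$. Add two poles $-\sigma\pm3i$ with a residue $R>0$ that is small but independent of $n$. Then (\ref{near}) still holds for large $n$. So DPSE misses these poles from every start in $Z^p$, although their dominance exceeds that of every other pole by a factor of at least $R(n+1)/2$.
\end{rem}

\begin{rem}\label{notau}
For $p=1$ and the semicircle law, the relaxed step is $z\mapsto z-\tau\sqrt{z^2-4}$, with the branch that behaves like $z$ at infinity. It has the cycle $\pm2i\tau/\sqrt{4-\tau^2}$, with multiplier $(1-\tau^2/2)^2$. For $\tau=1$ this is the cycle $\pm2i/\sqrt3$ of Lemma~\ref{cycle}. For each fixed $\tau$ the cycle persists in (d) when $n$ is large. So no single value of $\tau$ serves all systems.
\end{rem}

Proposition~\ref{tests} keeps $p$ fixed as $n$ grows. For suitably chosen systems, even a number of shifts proportional to $n$ does not help.

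\begin{prop}[Failure with linearly many shifts]
There is an absolute constant $C_1$ such that, for all $p\ge1$ and $n\ge C_1p$, some real stable system of order $n$ has the following property. From any $p$ shifts in the closed right half-plane, DPSE keeps all shifts at distance at least $1/2$ from the poles.
\end{prop}

\begin{proof}
We work in the variable $z=s+2$, and $C$ denotes absolute constants. Let the $\lambda_k$ be the $n$-th roots of unity, and let $R_k=\lambda_k\chi(\lambda_k)/n$, where $\chi(z)=z^{-p}-(z-4)^{-p}$. These residues are nonzero and respect conjugation.

We consider two cases. If all zeros of $\omega$ satisfy $|z|\ge2$, put $z_0=0$ and rescale so that $\omega(0)=1$, which does not affect orthogonality. If all of them satisfy $|z|\le1/2$, put $z_0=4$. In both cases $|\chi/\omega^2|\le C^p$ on the annulus $2/3\le|z|\le3/2$.

For $\deg f\le p$ and $g\in\cP$, the number $\langle f,g\rangle_\omega$ is the $n$-point trapezoidal sum for
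$$\frac1{2\pi i}\oint_{|z|=1}\frac{\chi fg}{\omega^2}\,dz=\operatorname*{Res}_{z=z_0}\frac{fg}{(z-z_0)^p\,\omega^2}.$$
In the second case this equality uses that the integrand is $O(z^{-2})$ at infinity. In the basis $(z-z_0)^j$, the quadrature errors are at most $C^p(2/3)^n$, by Cauchy's estimates on the annulus.

The polynomial $(z-z_0)^p$ is orthogonal to $\cP$ for the residue form. Up to reversal of its rows, the Gram matrix of that form is the triangular Toeplitz matrix of the Taylor coefficients of $\omega^{-2}$ at $z_0$. Its inverse comes from those of $\omega^2$, and has norm at most $C^p$. So, when $n/p$ is large, $T(\omega)$ is defined and differs from $(z-z_0)^p$ by at most $C^p(2/3)^n$ on $|z-z_0|=1/2$. By Rouch\'e's theorem, its zeros lie within $1/2$ of $z_0$ if $n\ge C_1p$.

A start with $\re s_i\ge0$ belongs to the first case. Thereafter the shifts alternate between the discs $|z|<1/2$ and $|z-4|<1/2$.
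\end{proof}

\subsection{Conclusions}

Local quadratic convergence says little about the reliability of these methods. On the large systems above, DPSE moves all its shifts back and forth across the spectrum, and no choice of starting shifts within the prescribed region prevents it. DDPSE already has attracting cycles in order three, for every $p$. In both methods the cycles come from the length of the step: the flow that they discretize reaches $p$ distinct poles from almost every start, on every system.

The results have the following limits. Proposition~\ref{main} does not cover starts with shifts on both sides of the spectrum, nor DDPSE with $p\ge2$, and we have not estimated the order at which the failure in Proposition~\ref{tests} begins. Propositions~\ref{relax} and~\ref{auto} guarantee distinct poles, but not the most dominant ones, and give no bound on the total work in terms of $n$ and $p$. By Remark~\ref{notau}, any such bound must use a relaxation parameter that adapts to the system.

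\begin{thebibliography}{99}

\bibitem{agz} {\sc G. W. Anderson, A. Guionnet, and O. Zeitouni}, {\it An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{bs} {\sc S. Batterson and J. Smillie}, {\it Rayleigh quotient iteration for nonsymmetric matrices}, Math. Comp., vol. 55, pp. 169--178, 1990.

\bibitem{bl} {\sc D. A. Bayer and J. C. Lagarias}, {\it The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories}, Trans. Amer. Math. Soc., vol. 314, pp. 527--581, 1989.

\bibitem{lb} {\sc L. H. Bezerra}, {\it An eigenvalue method for calculating dominant poles of a transfer function}, Appl. Math. Lett., vol. 21, pp. 244--247, 2008.

\bibitem{src} {\sc L. H. Bezerra}, {\it Fixed-point methods on small-signal stability analysis}, arXiv:1605.03223, 2016.

\bibitem{bcr} {\sc J. Bochnak, M. Coste, and M.-F. Roy}, {\it Real Algebraic Geometry}, Springer, 1998.

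\bibitem{br} {\sc F. H. Branin}, {\it Widely convergent method for finding multiple solutions of simultaneous nonlinear equations}, IBM J. Res. Develop., vol. 16, pp. 504--522, 1972.

\bibitem{cw} {\sc A. Carbery and J. Wright}, {\it Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett., vol. 8, pp. 233--248, 2001.

\bibitem{eh} {\sc C. J. Earle and R. S. Hamilton}, {\it A fixed point theorem for holomorphic mappings}, Proc. Sympos. Pure Math., vol. 16, pp. 61--65, 1970.

\bibitem{gss} {\sc T. Grabbel, N. Srkalovic, and D. Schleicher}, {\it The Ehrlich--Aberth root finder is not generally convergent}, arXiv:2611.02143, 2026.

\bibitem{gab} {\sc S. Gugercin, A. C. Antoulas, and C. Beattie}, {\it $\mathcal H_2$ model reduction for large-scale linear dynamical systems}, SIAM J. Matrix Anal. Appl., vol. 30, pp. 609--638, 2008.

\bibitem{nm} {\sc N. Martins}, {\it The Dominant Pole Spectrum Eigensolver}, IEEE Trans. Power Syst., vol. 12, pp. 245--254, 1997.

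\bibitem{mlp} {\sc N. Martins, L. T. G. Lima, and H. J. C. P. Pinto}, {\it Computing dominant poles of power system transfer functions}, IEEE Trans. Power Syst., vol. 11, pp. 162--170, 1996.

\bibitem{mk} {\sc B. D. McKay}, {\it The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl., vol. 40, pp. 203--216, 1981.

\bibitem{mc} {\sc C. McMullen}, {\it Families of rational maps and iterative root-finding algorithms}, Ann. of Math., vol. 125, pp. 467--493, 1987.

\bibitem{me} {\sc E. Mengi}, {\it Large-scale estimation of dominant poles of a transfer function by an interpolatory framework}, arXiv:2107.08286, 2021.

\bibitem{rss} {\sc B. Reinke, D. Schleicher, and M. Stoll}, {\it The Weierstrass root finder is not generally convergent}, arXiv:2004.04777, 2020.

\bibitem{rs} {\sc J. Rommes and G. L. G. Sleijpen}, {\it Convergence of the dominant pole algorithm and Rayleigh quotient iteration}, SIAM J. Matrix Anal. Appl., vol. 30, pp. 346--363, 2008.

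\bibitem{sm} {\sc S. Smale}, {\it A convergent process of price adjustment and global Newton methods}, J. Math. Econom., vol. 3, pp. 107--120, 1976.

\bibitem{sz} {\sc G. Szeg\H{o}}, {\it Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}
\end{document}
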